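\documentclass[9pt,technote,letterpaper]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Optimal Approximation Ratios for the Design of Multi-Sensor Stochastic Event Triggers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic event triggers let sensors skip transmissions while the optimal estimator remains a Kalman-type filter. For a stable plant with several open-loop triggers, minimizing the total communication rate under a bound on the worst-case error covariance is a nonconvex problem. Assuming P $\ne$ NP, we determine its best polynomial-time approximation ratio, with an arbitrarily small tolerance in the rate and in the bound. Suppose each sensor has dimension at most $d$, and the spectral density of the measurements dominates a fraction $\theta\in(0,1)$ of the block diagonal of their covariance. For $d\ge2$ the ratio is $d/(2\theta)$. For $d=1$ and $\theta<3/4$ it is $1/(4\kappa(1-\kappa))$, where $\kappa=\sqrt{1-\theta}$. For $d=1$ and $\theta\ge3/4$ it is one, because a change of variables makes the problem convex. Even in that case, the existing semidefinite relaxation can lose a factor arbitrarily close to the number of sensors.
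\end{abstract}

\section{Introduction}
A wireless sensor spends much of its energy on communication, so it should send only the measurements that a remote estimator needs. Threshold rules do this, but they leave the estimator with a non-Gaussian posterior \cite{Wu}. Han et al. \cite{Han} avoided the difficulty with a randomized trigger whose probability of silence is a Gaussian function of the measurement. Weerakkody et al. \cite{Weer} gave each of $m$ sensors such a trigger and posed the resulting allocation problem: choose the trigger parameters to minimize the sum of the communication rates, subject to a bound on the worst-case error covariance. Since the objective is nonconvex, they replaced it with a trace and solved a semidefinite program. In this paper we ask how much communication any efficient design method must waste, and we answer the question exactly.

We first recall related work. Stochastic triggers have been extended to shared channels \cite{HanMulti}, packet drops \cite{Xu} and feedback control \cite{Demirel}. For the allocation problem, the available guarantee is a pair of bounds on the rate in terms of the trace objective \cite[Lemma 2]{Weer}, which extends a single-sensor bound of \cite{Han}. We know of no earlier hardness result for this problem, and of no approximation ratio independent of $m$.

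Two neighboring problems are better understood. When sensor precisions are bought at a linear price, the design is convex, as shown by Li et al. \cite{Li} and developed in \cite{Das,Desh}. When sensors are either installed or omitted, it is NP-hard \cite{Zhang}, and Ye et al. \cite{Ye} ruled out constant-factor approximation of the error unless P $=$ NP. Neither result settles the trigger problem. Here precision varies continuously, but its price is a particular nonlinear function fixed by the trigger.

For a stable plant with open-loop triggers, we show that the answer is governed by two numbers. The first is the largest sensor dimension $d$. The second is the fraction $\theta$ of each sensor's variance that can be regarded as private white noise, defined in \eqref{eq:white} below. With $\kappa\triangleq\sqrt{1-\theta}$, let
\begin{equation}\label{eq:alpha}
\alpha(d,\theta)\triangleq
\begin{cases}
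1, & d=1,\ \theta\ge 3/4,\\[2pt]
\dfrac{1}{4\kappa(1-\kappa)}, & d=1,\ \theta<3/4,\\[8pt]
\dfrac{d}{2\theta}, & d\ge2.
\end{cases}
\end{equation}
We give a convex program that attains the ratio $\alpha(d,\theta)$ in polynomial time, up to an arbitrarily small tolerance in the rate and the constraint. It allows correlated noise and any number of sensors and states. For rational $\theta\in(0,1)$, we prove that every smaller ratio is NP-hard, even for a memoryless plant with independent noise. In particular, scalar sensors with independent noise have a sharp computational threshold at signal-to-noise ratio (SNR) $1/3$.

Our change of variables splits a diagonal part off a covariance matrix. Liu et al. \cite{Liu} used such a splitting of the noise covariance in sensor selection, and we apply it to the whole measurement process. Replacing separable costs by convex minorants is classical, see \cite{Udell}. The lower bound starts from the hardness of hypergraph vertex cover, due to Dinur et al. \cite{DGKR}, and uses sign vectors of the kind familiar from constructions of limited independence \cite{ABI}.

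Section \ref{sec:setup} states the design problem. Section \ref{sec:convex} gives the convex program, and Section \ref{sec:hard} proves that its ratio is optimal. Section \ref{sec:trace} finds the worst-case ratio of the trace relaxation for scalar sensors. Section \ref{sec:num} gives numerical values, and Section \ref{sec:concl} concludes.

\textit{Notation:} A prime denotes transposition, and inequalities between symmetric matrices refer to the semidefinite order. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product and $\mathbf e_l$ for the $l$th unit vector. The field with two elements is $\mathbb F_2$.

\section{Problem Setup}\label{sec:setup}
Following \cite{Weer}, consider
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_k^{(i)}=C^{(i)}x_k+v_k^{(i)},
\end{equation}
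where $x_k\in\mathbb R^n$, $y_k^{(i)}\in\mathbb R^{s_i}$ for $i=1,\dots,m$, and $\rho(A)<1$. Let $y_k$, $v_k$ and $C$ be obtained by stacking over the sensors. The noises $w_k$ and $v_k$ are independent, white and Gaussian, with zero mean and covariances $Q>0$ and $R>0$. Let $R^{(i)}$ be the $i$th diagonal block of $R$. The stationary covariances of the state and of the $i$th measurement satisfy
\[
\Sigma=A\Sigma A'+Q,\qquad \Pi^{(i)}=C^{(i)}\Sigma C^{(i)\prime}+R^{(i)} .
\]
We set $\Pi\triangleq\diag(\Pi^{(1)},\dots,\Pi^{(m)})$.

Using its own randomness, sensor $i$ stays silent at time $k$ with probability $\exp(-\frac12y_k^{(i)\prime}Y^{(i)}y_k^{(i)})$. A \emph{design} is a matrix $Y=\diag(Y^{(1)},\dots,Y^{(m)})\ge0$. By \cite[Theorem 2]{Weer}, the communication rates are
\begin{equation}\label{eq:rate}
\lambda^{(i)}=1-\det(I+\Pi^{(i)}Y^{(i)})^{-1/2},\qquad \lambda(Y)\triangleq\sum_{i=1}^m\lambda^{(i)}.
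\end{equation}
By \cite[Corollary 1]{Weer}, the asymptotic worst-case error covariance $\overline P$ is the steady-state a posteriori covariance of a Kalman filter with measurement noise $R+Y^{-1}$. Thus
\begin{equation}\label{eq:ric}
\overline P^{-1}=(A\overline PA'+Q)^{-1}+J,\qquad J\triangleq C'(R+Y^{-1})^{-1}C,
\end{equation}
where $(R+Y^{-1})^{-1}$ means $Y(I+RY)^{-1}$ if $Y$ is singular. Since $A$ is stable, the associated Riccati recursion converges to $\overline P\le\Sigma$ from every initial covariance \cite{AM}. Given $\Delta>0$, the design problem of \cite{Weer} and its relaxation are
\begin{align*}
\textbf{Problem 1:}&\quad \lambda^{opt}\triangleq\inf\{\lambda(Y):\ \overline P\le\Delta\},\\
\textbf{Problem 2:}&\quad \min\{\tr(\Pi Y):\ \overline P\le\Delta\}.
\end{align*}
Since $\overline P$ is nonincreasing in $Y$ and $\lambda$ is continuous, requiring $Y>0$ does not change $\lambda^{opt}$.

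The stationary measurement process has spectral density
\[
\mathcal S(\omega)=C(e^{\mathrm i\omega}I-A)^{-1}Q(e^{-\mathrm i\omega}I-A')^{-1}C'+R.
\]
For $\theta\in(0,1]$, let $\mathcal C(d,\theta)$ be the class of feasible instances of Problem 1 in which $s_i\le d$ for all $i$ and
\begin{equation}\label{eq:white}
\mathcal S(\omega)\ge\theta\Pi\quad\text{for all }\omega.
\end{equation}
The inequality $R\ge\theta\Pi$ implies \eqref{eq:white}, so every feasible instance belongs to some class. For scalar sensors with independent noise and SNRs $C^{(i)}\Sigma C^{(i)\prime}/R^{(i)}\le\sigma$, one may take $\theta=1/(1+\sigma)$. Accurate sensors can also have large $\theta$. For example, if $A,C,Q,R$ are diagonal, then \eqref{eq:white} holds with $\theta=(1-\rho(A))/(1+\rho(A))$ at any SNR.

Optimal designs need not be rational, so a tolerance is needed to discuss computation. We call $Y$ a \emph{$(\beta,\delta)$-solution} if
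\begin{equation}\label{eq:sol}
\overline P\le(1+\delta)\Delta,\qquad \lambda(Y)\le\beta\lambda^{opt}+\delta .
\end{equation}
An algorithm \emph{has ratio $\beta$} on a class if, given a rational instance in the class and a rational $\delta\in(0,1)$, it returns a rational $(\beta,\delta)$-solution in time polynomial in their binary encoding length.

\section{Convex Trigger Design}\label{sec:convex}
For $Y>0$, introduce the block diagonal variable
\begin{equation}\label{eq:V}
V\triangleq(\theta\Pi+Y^{-1})^{-1}.
\end{equation}
This is a bijection onto the convex set $\mathcal B$ of block diagonal matrices with $0<V<(\theta\Pi)^{-1}$. For a scalar sensor, put $u=\theta\Pi^{(i)}V^{(i)}\in(0,1)$. Then \eqref{eq:rate} becomes
\begin{equation}\label{eq:f}
\lambda^{(i)}=f(u)\triangleq1-\sqrt{\frac{\theta(1-u)}{\theta+\kappa^2u}} .
\end{equation}
Let $u_*\triangleq1-(1-\kappa)/(2\kappa^2)$ if $\theta<3/4$, and $u_*\triangleq0$ otherwise. We assign to sensor $i$ the cost
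\begin{equation}\label{eq:phi}
\phi^{(i)}\triangleq
\begin{cases}
2\kappa u/(1+\kappa), & s_i=1,\ u\le u_*,\\
f(u), & s_i=1,\ u> u_*,\\
1-\det(I-\theta\Pi^{(i)}V^{(i)})^{1/s_i}, & s_i\ge2.
\end{cases}
\end{equation}
With $\phi(V)\triangleq\sum_i\phi^{(i)}$, we consider
\[
\textbf{Problem 3:}\quad \phi^{opt}\triangleq\inf\{\phi(V):\ V\in\mathcal B,\ \overline P\le\Delta\}.
\]

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and $\theta\in(0,1]$. The following hold on $\mathcal C(d,\theta)$.
\begin{enumerate}
\item Problem 3 is convex.
\item Every $V\in\mathcal B$ satisfies $\phi(V)\le\lambda(Y)\le\alpha(d,\theta)\phi(V)$. Hence $\phi^{opt}\le\lambda^{opt}\le\alpha(d,\theta)\phi^{opt}$.
\item For rational $\theta$, there is an algorithm with ratio $\alpha(d,\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The constraint.} Start the plant from its stationary law. Let $\Xi$ be the covariance of the stacked vector $(y_0,\dots,y_k)$, and let $\Gamma$ be the cross-covariance of $x_k$ with this vector. By \eqref{eq:white} and Parseval's identity,
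\[
M\triangleq\Xi-I_{k+1}\otimes\theta\Pi\ \ge\ 0 .
\]
Put $\mathbf V=I_{k+1}\otimes V$. At time $k$, the Kalman filter with measurement noise $R+Y^{-1}$ has error covariance
\begin{equation}\label{eq:batch}
\Sigma-\Gamma(\Xi+I_{k+1}\otimes Y^{-1})^{-1}\Gamma'
=\Sigma-\Gamma(M+\mathbf V^{-1})^{-1}\Gamma' .
\end{equation}
For every vector $z$,
\[
z'(M+\mathbf V^{-1})^{-1}z=\min_q\big\{(z-Mq)'\mathbf V(z-Mq)+q'Mq\big\}.
\]
Indeed, the expression in braces is convex in $q$, and its gradient vanishes at $q=(M+\mathbf V^{-1})^{-1}z$. A minimum of affine functions of $V$ is concave, so \eqref{eq:batch} is convex in $V$ in the semidefinite order. Letting $k\to\infty$ shows that $\overline P$ is convex on $\mathcal B$.

\textit{The objective.} We use the following lemma, which is proved in the appendix.
\begin{lem}\label{lem:sandwich}
Each $\phi^{(i)}$ is convex in $V^{(i)}$, and
\[
\phi^{(i)}\le\lambda^{(i)}\le\alpha(s_i,\theta)\,\phi^{(i)} .
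\]
\end{lem}
For $\theta<3/4$ we have $\kappa>1/2$, so $\alpha(1,\theta)=(1+\kappa)/(4\kappa\theta)\le1/\theta$. It follows that $\alpha(s,\theta)$ is nondecreasing in $s$ for every $\theta$. Summing over the sensors gives the first two statements. The third follows by applying the ellipsoid method to Problem 3, and the details are in the appendix.
\end{proof}

\begin{rem}
Suppose $R\ge\theta\Pi$, and write $R-\theta\Pi=GG'$. Then $(R+Y^{-1})^{-1}=V-VG(I+G'VG)^{-1}G'V$. By \eqref{eq:lmi} in the appendix and a Schur complement, $\overline P\le\Delta$ holds exactly when some $S\ge\Delta^{-1}$ satisfies
\[
\begin{bmatrix}
Q^{-1}-S+C'VC & Q^{-1}A & C'VG\\
A'Q^{-1} & A'Q^{-1}A+S & 0\\
G'VC & 0 & I+G'VG
\end{bmatrix}\ge0 .
\]
This linear matrix inequality in $(S,V)$ is no larger than the one used for Problem 2 in \cite[Theorem 5]{Weer}.
\end{rem}

\section{Complexity Analysis}\label{sec:hard}
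We now show that no efficient method, convex or otherwise, improves on Theorem \ref{thm:upper} unless P $=$ NP.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$, a rational $\theta\in(0,1)$ and $1\le\beta<\alpha(d,\theta)$. There is a constant $\delta>0$ for which computing a $(\beta,\delta)$-solution on $\mathcal C(d,\theta)$ is NP-hard. This remains true if $A=0$, $R=I\ge\theta\Pi$, $Q$ is a multiple of the identity and $\Delta$ is diagonal.
\end{theorem}

A hypergraph is $K$-uniform if each edge consists of $K$ vertices. A vertex cover is a set of vertices that meets every edge. We use the following result \cite[Theorem 4.1 of the arXiv version]{DGKR}: for every $K\ge3$, it is NP-hard to approximate the size $\mathrm{vc}$ of a smallest vertex cover of a $K$-uniform hypergraph within any constant factor less than $K-1$.

A scalar sensor contributes a matrix of rank one to $J$, so it cannot serve many edges separately. We therefore represent each vertex by a group of sensors. Nuisance states limit the useful precision of a group to roughly the harmonic mean of its members' precisions, which prevents a design from saving by using only part of a group.

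\begin{proof}
\textit{Constants.} Let
\[
\ell(u)\triangleq1-\Big(1+\frac{u}{\theta(1-u)}\Big)^{-d/2}.
\]
There is a rational $u_0\in(0,1)$ with
\begin{equation}\label{eq:u0}
\beta\,\ell(u_0)<\frac{d\,u_0}{2\theta}.
\end{equation}
For $d\ge2$, take $u_0$ near one and use $\ell\le1$. For $d=1$, the hypothesis forces $\theta<3/4$. Then $\ell=f$, and $u_*/(2\theta f(u_*))=\alpha(1,\theta)$ by \eqref{eq:psi} in the appendix, so we take $u_0$ near $u_*$. For an integer $K\ge4$ to be fixed at the end, set
\[
\sigma=\frac1\theta-1,\quad \tau=\frac1{K^2},\quad T=36K^8,\quad
\delta=\frac{1-\theta}{K(1+2K^3)} .
\]

\textit{Construction.} Take a $K$-uniform hypergraph with vertices $1,\dots,p$ and a nonempty edge set $\mathcal E$. Put $L=T|\mathcal E|$, and partition the indices $1,\dots,L$ so that each edge owns $T$ of them. Let $D_j$ be the diagonal projection of $\mathbb R^L$ onto the indices owned by edges containing vertex $j$.

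Let $N=4^h$ be the smallest power of four exceeding $L^3$. Choose $\nu_1,\dots,\nu_L\in\mathbb F_2^{2h}$ one at a time, each different from all sums of three earlier ones, with repetitions allowed. This is possible because $N>L^3$. The $\nu_l$ are then distinct, and so are the sums $\nu_l+\nu_{l'}$ with $l<l'$. Define rational matrices $H\in\mathbb R^{N\times L}$ and $E\in\mathbb R^{N\times N}$ by
\[
H_{rl}=N^{-1/2}(-1)^{r\cdot\nu_l}\quad(r\in\mathbb F_2^{2h}),\qquad E=I-HH' .
\]
Then $H'H=I$, and $E$ is an orthogonal projection with $EH=0$ and diagonal entries $1-L/N$.

For $x=(\xi,\chi_1,\dots,\chi_p)\in\mathbb R^L\times(\mathbb R^N)^p$, define
\[
B_jx\triangleq HD_j\xi+E\chi_j .
\]
Let $b_{jr}'$ be row $r$ of $B_j$, and let $Z$ be the diagonal projection onto the $\xi$ coordinates. The plant has $d(L+pN)$ states and $pN$ sensors of dimension $d$, indexed by $(j,r)$:
\begin{gather*}
A=0,\qquad Q=\sigma I,\qquad R=I,\\
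C^{(j,r)}=b_{jr}'\otimes I_d,\qquad \Delta^{-1}=(\sigma^{-1}I+u_0Z)\otimes I_d .
\end{gather*}
For fixed $K$, this instance is built in polynomial time. We have $|b_{jr}|^2=1-(L-\tr D_j)/N\in[1-1/K,1]$ and $\Pi^{(j,r)}=(1+\sigma|b_{jr}|^2)I$. Therefore
\begin{equation}\label{eq:Pibounds}
\frac{1-1/K}{\theta}I\le\Pi^{(j,r)}\le\frac1\theta I ,
\end{equation}
and in particular $R\ge\theta\Pi$. With $U_{jr}\triangleq Y^{(j,r)}(I+Y^{(j,r)})^{-1}$, equation \eqref{eq:ric} reads
\begin{equation}\label{eq:static}
\overline P^{-1}=\sigma^{-1}I+\sum_{j,r}b_{jr}b_{jr}'\otimes U_{jr}.
\end{equation}

\textit{From a cover to a design.} Let $\mathcal V$ be a smallest vertex cover. Take $U_{jr}=u_0I$ for $j\in\mathcal V$, and $U_{jr}=0$ otherwise. Since
\[
\sum_{j\in\mathcal V}|B_jx|^2\ge\sum_{j\in\mathcal V}|D_j\xi|^2\ge|\xi|^2,
\]
equation \eqref{eq:static} gives $\overline P\le\Delta$. The instance thus belongs to $\mathcal C(d,\theta)$, and by \eqref{eq:Pibounds},
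\begin{equation}\label{eq:complete}
\lambda^{opt}\le N\ell(u_0)\,\mathrm{vc}.
\end{equation}

\textit{From a design to a cover.} Let $Y$ be a $(\beta,\delta)$-solution. Define
\[
u_{jr}=\frac{\tr U_{jr}}d,\qquad \mu_{jr}=\frac1{u_{jr}+\tau},\qquad \bar\mu_j=\frac1N\sum_r\mu_{jr}.
\]
As $0\le u_{jr}<1$, we have $1/2\le\mu_{jr}\le1/\tau$. We claim that
\[
\widehat{\mathcal V}\triangleq\{j:\ 1/\bar\mu_j\ge u_0/K-2\tau\}
\]
is a vertex cover.

First, $\overline P^{-1}\ge(1-\delta)\Delta^{-1}$ and $\Delta^{-1}\le(\sigma^{-1}+1)I=I/(1-\theta)$. Evaluating \eqref{eq:static} at $x\otimes\mathbf e_i$ and averaging over $i=1,\dots,d$ gives
\begin{equation}\label{eq:test}
\sum_{j,r}u_{jr}(b_{jr}'x)^2\ge u_0|\xi|^2-\frac{\delta}{1-\theta}|x|^2\quad\text{for all }x .
\end{equation}
Let $W_j$ be the diagonal matrix with entries $\mu_{jr}$, and let $G_j=H'W_jH\ge I/2$. Fix an edge $e$ and an index $l$ that it owns. Choose
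\[
\xi=\mathbf e_l,\qquad
\chi_j=\begin{cases}W_jHG_j^{-1}\mathbf e_l,& j\in e,\\ 0,& j\notin e.\end{cases}
\]
For $j\notin e$ we have $B_jx=0$. For $j\in e$ we have $H'\chi_j=\mathbf e_l$, hence $B_jx=HH'\chi_j+E\chi_j=\chi_j$ and
\[
\sum_r(u_{jr}+\tau)(b_{jr}'x)^2=\chi_j'W_j^{-1}\chi_j=(G_j^{-1})_{ll}\le2 .
\]
Thus $|\chi_j|^2\le2/\tau$ and $|x|^2\le1+2K^3$. By \eqref{eq:test} and the choice of $\delta$,
\begin{equation}\label{eq:edge}
\sum_{j\in e}(G_j^{-1})_{ll}\ge u_0-K\tau .
\end{equation}

Next we compare $G_j$ with $\bar\mu_jI$. Its entries are
\[
(G_j)_{ll'}=\frac1N\sum_r\mu_{jr}(-1)^{r\cdot(\nu_l+\nu_{l'})}.
\]
The diagonal entries equal $\bar\mu_j$. The entries above the diagonal are Fourier coefficients of $r\mapsto\mu_{jr}$ at distinct frequencies. Bessel's inequality gives $\|G_j-\bar\mu_jI\|_F^2\le2/\tau^2$, and therefore
\[
\|G_j^{-1}-\bar\mu_j^{-1}I\|_F=\|\bar\mu_j^{-1}G_j^{-1}(G_j-\bar\mu_jI)\|_F\le\frac6\tau .
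\]
By the Cauchy--Schwarz inequality, the average of $(G_j^{-1})_{ll}$ over the $T$ indices owned by $e$ is at most $1/\bar\mu_j+6/(\tau\sqrt T)=1/\bar\mu_j+\tau$. Averaging \eqref{eq:edge} over these indices yields
\[
\sum_{j\in e}\frac1{\bar\mu_j}\ge u_0-2K\tau .
\]
Hence one of the $K$ vertices of $e$ lies in $\widehat{\mathcal V}$, which proves the claim.

\textit{Size of the cover.} Put $c=(1-1/K)d/\theta$ and $g(u)=1-(1+cu)^{-1/2}$. We have $\det(I+X)\ge1+\tr X$ for $X\ge0$, and $Y^{(j,r)}\ge U_{jr}$. With \eqref{eq:Pibounds}, these give $\lambda^{(j,r)}\ge g(u_{jr})$.

The function $g$ is increasing and concave with $g(0)=0$, so it is subadditive. Also, $\mu\mapsto g(1/\mu)=1-\sqrt{\mu/(\mu+c)}$ is convex. For $j\in\widehat{\mathcal V}$, subadditivity and Jensen's inequality give
\begin{align*}
\frac1N\sum_r\lambda^{(j,r)}
&\ge\frac1N\sum_r g(1/\mu_{jr})-g(\tau)\ge g(1/\bar\mu_j)-g(\tau)\\
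&\ge g(u_0/K)-3g(\tau)\triangleq c_K .
\end{align*}
As $K\to\infty$, we have $Kc_K\to du_0/(2\theta)$, so $c_K>0$ for large $K$. Combining this bound with \eqref{eq:sol} and \eqref{eq:complete},
\[
|\widehat{\mathcal V}|\le\frac{\lambda(Y)}{Nc_K}\le\frac{\beta\ell(u_0)+1/K}{c_K}\,\mathrm{vc}.
\]
By \eqref{eq:u0}, the coefficient of $\mathrm{vc}$, divided by $K$, tends to a limit smaller than one. Fix $K$, depending only on $d,\theta,\beta$, so that this coefficient is at most $K-2$. This also fixes $\delta$. The cover $\widehat{\mathcal V}$ is computed from $Y$ in polynomial time, and the result of \cite{DGKR} completes the proof.
\end{proof}

\begin{cor}
Consider Problem 1 for stable plants with scalar sensors, independent sensor noise and all SNRs at most a fixed $\sigma$. If $\sigma\le1/3$, the problem is convex in the variable \eqref{eq:V} with $\theta=3/4$, and there is an algorithm with ratio one. If $\sigma>1/3$, there is no such algorithm unless P $=$ NP. Without a bound on the SNR, no constant ratio is achievable unless P $=$ NP.
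\end{cor}
\begin{proof}
If $\sigma\le1/3$, then $R\ge\frac34\Pi$ and Theorem \ref{thm:upper} gives $\phi=\lambda$. For $d=1$, the instances of Theorem \ref{thm:lower} have independent noise and SNRs at most $1/\theta-1$. The second statement follows by taking a rational $\theta\in[1/(1+\sigma),3/4)$. The third follows because $\alpha(1,\theta)\to\infty$ as $\theta\to0$.
\end{proof}

\section{Performance of the Trace Relaxation}\label{sec:trace}
A sensor that almost always transmits costs at most one in Problem 1, but its cost in Problem 2 is unbounded. The relaxation may therefore activate many weak sensors to relieve a single good one.

\begin{theorem}\label{thm:trace}
Let $m\ge2$ and $\theta\in(0,1)$. With $m$ scalar sensors, every solution $Y_*$ of Problem 2 satisfies $\lambda(Y_*)\le m\lambda^{opt}$. The factor $m$ cannot be reduced on $\mathcal C(1,\theta)$, even for $n=1$, $A=0$ and $R=I$.
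\end{theorem}
\begin{proof}
Let $Y$ be feasible. If $\lambda(Y)\ge1$, then $\lambda(Y_*)\le m\le m\lambda(Y)$. Otherwise, note that $\Pi^{(i)}Y^{(i)}=q(\lambda^{(i)})$, where $q(t)=(1-t)^{-2}-1$ is increasing and superadditive on $[0,1)$. Each rate $\lambda_*^{(i)}$ of $Y_*$ satisfies
\[
q(\lambda_*^{(i)})\le\tr(\Pi Y_*)\le\tr(\Pi Y)\le q(\lambda(Y)).
\]
So again $\lambda(Y_*)\le m\lambda(Y)$.

For sharpness, take $n=1$, $A=0$, $Q=1$, $R=I$ and $C^{(i)}=c_i$, so that $\Pi^{(i)}=1+c_i^2$. Given $t>1$, put $\epsilon=1/((m-1)t)$. Define the $c_i$ and $Y_*$ by
\begin{align*}
c_1^2/\Pi^{(1)}&=1-\theta, & 1+Y_*^{(1)}&=t/\epsilon,\\
c_i^2/\Pi^{(i)}&=\epsilon^2(1-\theta), & 1+Y_*^{(i)}&=t\qquad(i\ge2).
\end{align*}
Then $R\ge\theta\Pi$, and $c_i^2\le\epsilon^2c_1^2$ for $i\ge2$. Here $J(Y)=\sum_ic_i^2Y^{(i)}/(1+Y^{(i)})$. Set $\Delta^{-1}=1+J(Y_*)$, so that the constraint is $J(Y)\ge J(Y_*)$. The Lagrangian
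\[
\tr(\Pi Y)-\frac{t^2}{\epsilon^2(1-\theta)}J(Y)
\]
is strictly convex and stationary at $Y_*$. Hence $Y_*$ is the unique solution of Problem 2, and $\lambda(Y_*)\ge m(1-t^{-1/2})$. On the other hand,
\[
J(Y_*)<c_1^2\big(1-\epsilon/t+(m-1)\epsilon^2\big)=c_1^2 .
\]
Sensor 1 can therefore meet the constraint alone, so $\lambda^{opt}<1$. Letting $t\to\infty$ finishes the proof.
\end{proof}

\section{Numerical Analysis}\label{sec:num}
Table \ref{tab} evaluates \eqref{eq:alpha}. For scalar sensors with independent noise, the loss grows slowly past the threshold and is about $21\%$ at unit SNR. At high SNR, the ratio is asymptotic to half the SNR. These are worst-case values. On a given instance, $\phi^{opt}$ is a lower bound on $\lambda^{opt}$ against which any design can be checked.

\begin{table}[h]
\centering
\caption{The optimal ratio $\alpha(d,\theta)$}\label{tab}
\begin{tabular}{c|ccccc}
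$\theta$ & $3/4$ & $2/3$ & $1/2$ & $1/4$ & $1/10$\\
SNR bound $1/\theta-1$ & $1/3$ & $1/2$ & $1$ & $3$ & $9$\\ \hline
$d=1$ & 1 & 1.025 & 1.207 & 2.155 & 5.135\\
$d=2$ & 1.333 & 1.5 & 2 & 4 & 10\\
$d=3$ & 2 & 2.25 & 3 & 6 & 15
\end{tabular}
\end{table}

To compare the two relaxations, take the instance of Theorem \ref{thm:trace} with $\theta=3/4$, $m=101$ and $t=4$. Problem 2 runs sensor 1 at rate $0.978$ and each of the others at rate $0.500$, for about $51$ transmissions per step. The same covariance bound is met by sensor 1 alone at rate $0.986$. Problem 3 is exact on this instance, so its optimal total rate is at most $0.986$.

\section{Conclusion}\label{sec:concl}
For stable plants with open-loop stochastic triggers, we determined the best polynomial-time ratio for minimizing the total communication rate under a worst-case covariance bound, assuming P $\ne$ NP and allowing a small tolerance. On $\mathcal C(d,\theta)$ with rational $\theta\in(0,1)$, it is given by \eqref{eq:alpha} and attained by a single convex program. Our hard instances have many states, so better ratios may be possible when the state dimension is fixed. Constraints on the expected covariance, and triggers that use feedback from the estimator, are not covered here.

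\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:sandwich}]
We drop the sensor index.

\textit{Case $s=1$.} Put $z=1-f(u)$, $a=1/(1-u)$ and $b=\kappa^2/(\theta+\kappa^2u)$. Then $dz/du=-z(a+b)/2$, $da/du=a^2$ and $db/du=-b^2$, so
\[
\frac{d^2f}{du^2}=\frac z4(a+b)(a-3b).
\]
This is nonnegative exactly when
\begin{equation}\label{eq:cvx}
4\kappa^2(1-u)\le1 .
\end{equation}
If $\theta\ge3/4$, then \eqref{eq:cvx} always holds, and $\phi=f=\lambda$ is convex.

Suppose $\theta<3/4$, so that $1/2<\kappa<1$. Solving \eqref{eq:f} gives $u=\theta(1-z^2)/(\theta+\kappa^2z^2)$, and hence
\[
\frac{\theta f(u)}u=\frac1{1+z}-\kappa^2(1-z).
\]
The right side is convex in $z$ and equals $1/2$ at $z=1$. Its minimum is $2\kappa(1-\kappa)$, attained at $z=1/\kappa-1$, which corresponds to $u=u_*\in(0,1)$. Since $\theta=(1-\kappa)(1+\kappa)$, we obtain
\begin{equation}\label{eq:psi}
\frac{2\kappa}{1+\kappa}=\frac{f(u_*)}{u_*}\le\frac{f(u)}u\le\frac1{2\theta},\qquad 0<u\le u_* .
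\end{equation}
The ratio of the last term to the first is $1/(4\kappa(1-\kappa))$. This proves both inequalities for $u\le u_*$, and for $u>u_*$ we have $\phi=\lambda$.

Since $f(u)/u$ is stationary at $u_*$, the linear piece of $\phi$ is tangent to $f$ there. Moreover, $4\kappa^2(1-u_*)=2(1-\kappa)<1$, so $f$ is convex on $[u_*,1)$ by \eqref{eq:cvx}. Thus $\phi$ is convex.

\textit{Case $s\ge2$.} We have $\det(I-\theta\Pi V)=\det(I-\theta\Pi^{1/2}V\Pi^{1/2})$. By Minkowski's determinant inequality, $\det^{1/s}$ is concave on positive definite $s\times s$ matrices, so $\phi$ is convex. For a zero-mean Gaussian vector $y$ with covariance $\Pi$, the function
\[
\psi(t)=1-\det(I+t\Pi Y)^{-1/2}=\mathbb E\big[1-e^{-ty'Yy/2}\big]
\]
is increasing and concave, with $\psi(0)=0$ and $\psi(1)=\lambda$. Hence
\[
\psi(\theta)\le\lambda\le\psi(\theta)/\theta .
\]
By \eqref{eq:V}, $I-\theta\Pi V=(I+\theta\Pi Y)^{-1}$, so $\psi(\theta)=1-(1-\phi)^{s/2}$. Since $s/2\ge1$, we have $\psi(\theta)\ge\phi$, and Bernoulli's inequality gives $\psi(\theta)\le s\phi/2$. Therefore $\phi\le\lambda\le s\phi/(2\theta)$.
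\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}, statement 3]
We use the following form of the ellipsoid method \cite[Section 4.3]{GLS}. Suppose a compact convex set contains a given ball, lies in another given ball, and has a polynomial-time weak membership test, that is, a test which may err only within a prescribed distance of the boundary. Then one can compute a rational point within $\epsilon$ of the set at which a given linear function exceeds its minimum over the set by at most $\epsilon$. The time is polynomial in the encoding length of the data, the balls and $\epsilon$.

\textit{Evaluating the constraint.} Let $\varrho(V)$ be the largest eigenvalue of $\Delta^{-1/2}\overline P\Delta^{-1/2}$. It is convex on $\mathcal B$, and it is at most $\varrho_0\triangleq\tr(\Delta^{-1}\Sigma)$. The matrix $\Sigma$ solves a rational linear system, so $\Sigma$, $\Pi$ and $\varrho_0$ have polynomial encoding length. For rational $V\in\mathcal B$, the matrices $Y$ and $J$ are rational as well.

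If $S>0$ satisfies $S\le(AS^{-1}A'+Q)^{-1}+J$, then iterating the monotone map on the right gives $S\le\overline P^{-1}$. The matrix $S=\overline P^{-1}$ itself satisfies the inequality. As in \cite[Theorem 5]{Weer}, the matrix inversion lemma and a Schur complement turn this inequality into
\begin{equation}\label{eq:lmi}
\begin{bmatrix}Q^{-1}+J-S&Q^{-1}A\\A'Q^{-1}&A'Q^{-1}A+S\end{bmatrix}\ge0 .
\end{equation}
Thus $1/\varrho(V)$ is the maximum of $t$ subject to \eqref{eq:lmi}, $S\ge t\Delta^{-1}$ and $t\ge0$.

These constraints imply $0\le t\Delta^{-1}\le S\le Q^{-1}+J$, which gives an outer ball. They hold strictly at $S=\Sigma^{-1}/2$ and $t=1/(4\varrho_0)$, because $(2A\Sigma A'+Q)^{-1}=(2\Sigma-Q)^{-1}>\Sigma^{-1}/2$. The smallest eigenvalue of a rational positive definite matrix has a positive lower bound of polynomial encoding length, which gives an inner ball. Membership can be tested exactly. So $1/\varrho(V)$ can be computed to any accuracy in polynomial time. Since $1/\varrho(V)\ge1/\varrho_0$, the same holds for $\varrho(V)$. It also holds for the explicit function $\phi(V)$.

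\textit{Minimization.} Define
\[
F(V)\triangleq\phi(V)+\frac{m+1}\delta\max\{0,\varrho(V)-1\}.
\]
This function is convex on $\mathcal B$, with $0\le F\le F_0\triangleq m+(m+1)\varrho_0/\delta$ and $\inf F\le\phi^{opt}\le m$. Put $\epsilon=\delta\theta/d$, so that $\epsilon\le\delta/\alpha(d,\theta)$, and put $\eta=\epsilon/(4F_0)$. Let
\[
\mathcal B_\eta=\{V\in\mathcal B:\ \eta(\theta\Pi)^{-1}\le V\le(1-\eta)(\theta\Pi)^{-1}\},
\]
and let $V_0=(2\theta\Pi)^{-1}$. For each $V\in\mathcal B$, the point $(1-2\eta)V+2\eta V_0$ lies in $\mathcal B_\eta$. Convexity therefore gives $\min_{\mathcal B_\eta}F\le\inf F+\epsilon/2$.

On $\mathcal B_{\eta/2}$, the bounded convex function $F$ is Lipschitz. Its constant is at most $F_0$ divided by the distance from $\mathcal B_{\eta/2}$ to the boundary of $\mathcal B$, and so has a bound of polynomial encoding length. It follows that
\[
\{(V,t):\ V\in\mathcal B_\eta,\ F(V)\le t\le F_0+2\}
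\]
has a polynomial-time weak membership test. This set has explicit inner and outer balls centered at $(V_0,F_0+1)$. Minimizing $t$ over it to sufficient accuracy yields, in polynomial time, a rational $V\in\mathcal B_{\eta/2}$ with
\[
F(V)\le\phi^{opt}+\epsilon\le m+1 .
\]
Then $\varrho(V)\le1+\delta$. By statement 2, the rational design $Y=(V^{-1}-\theta\Pi)^{-1}$ satisfies
\[
\lambda(Y)\le\alpha(d,\theta)(\phi^{opt}+\epsilon)\le\alpha(d,\theta)\lambda^{opt}+\delta .
\]
Hence $Y$ is an $(\alpha(d,\theta),\delta)$-solution.
\end{proof}

\end{document}
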